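\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\begin{document}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\p{\partial}
\def\ls{\lesssim}
\def\gs{\gtrsim}
\def\eps{\varepsilon}
\def\argmin{\mathop{\rm argmin}}
\def\ES{H^2_0(\O)}
\def\cN{\mathcal{N}}
\def\fA{\mathfrak{A}_h}
\def\tT{\tilde T_h}
\def\tV{\widetilde V}
\def\tA{\tilde A_h}
\def\BTL{B_{\scriptscriptstyle\rm TL}}
\def\BML{B_{\scriptscriptstyle\rm ML}}

\title[The Discrete Active Set Along a Contact Segment]
{The Discrete Active Set Along a Contact Segment of a Clamped Kirchhoff Plate and Its Effect on Additive Schwarz Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct an obstacle problem for a clamped square plate, with a fixed polynomial obstacle and a fixed Lipschitz load, whose coincidence set is a segment of badly approximable slope. For the biquadratic flat-top partition of unity method with equally spaced nodes, we prove that the number of active nodes of the discrete solution has exact order $h^{-4/5}$. At this active set the two-level additive Schwarz preconditioner of Brenner, Davis and Sung with generous overlap has a condition number of exact order $\min(H^{-1},h^{-2/5})$, provided $H$ and $h^{4/5}/H$ are small enough. For a multilevel version we obtain the lower bound $ch^{-2/5}/|\log h|$. For nondegenerate contact along a nowhere algebraic closed curve, we prove the lower bound $cH^{-1}$ for fixed $H$, small $h$ and a positive fraction of the small load perturbations in a generic direction.
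\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}
Let $\O=(-\frac12,\frac12)^2$, let $f\in L_2(\O)$ be a load, and let $\psi\in C^2(\bar\O)$ be an obstacle that is negative on $\p\O$. The deflection of the clamped Kirchhoff plate above this obstacle is
\begin{equation}\label{eq:OP}
 u=\argmin_{v\in K}\Big[\frac12a(v,v)-(f,v)\Big],\qquad K=\{v\in\ES:\,v\ge\psi\},
\end{equation}
where $a(v,w)=\int_\O D^2v:D^2w\,dx$. The contact force $\lambda=\Delta^2u-f$ is a nonnegative measure carried by the coincidence set $\{u=\psi\}$.

Brenner, Davis and Sung discretized \eqref{eq:OP} by a partition of unity method \cite{BDS14}. They solved the discrete problem by a primal-dual active set algorithm \cite{HIK}, each step of which requires the inversion of the stiffness operator $\tA$ on the inactive nodes. In \cite{BDS18} they introduced a two-level additive Schwarz preconditioner $\BTL$ whose coarse functions are truncated, that is, set to zero at the active nodes. For shape regular subdomains of diameter $H$ with overlap $\delta$ they obtained
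\begin{equation}\label{eq:BDS}
 \kappa(\BTL\tA)\le C\min\big((H/h)^4,\delta^{-3}H^{-1}\big)
\end{equation}
for every set of active nodes.

Without an obstacle there is a bound in terms of $H/\delta$ alone \cite{BDS17}, and the average two-level condition numbers reported in \cite{BDS18} for generous overlap are all below $40$. One may therefore hope that truncation is harmless for the active sets that actually arise when $f$ and $\psi$ are fixed and $h\to0$. A set of nodes designed separately for each mesh cannot decide this question. One has to find out which nodes the discrete solution selects.

We do this for a problem whose coincidence set is a segment with a badly approximable slope, for example a segment inclined at $30$ degrees. The domain and the obstacle are those of the experiments in \cite{BDS18}, the nodes are equally spaced, and the load is Lipschitz. We prove that the active set $\fA$ of the discrete solution satisfies
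\begin{equation}\label{eq:I1}
 \#\fA\approx h^{-4/5}
\end{equation}
for all small $h$ (Theorem~\ref{thm:Active}). Thus only a vanishing fraction of the nodes adjacent to the segment are active. At this active set, for a decomposition into rectangles with $\delta\approx H$, we prove that
\begin{equation}\label{eq:I2}
 \kappa(\BTL\tA)\approx\min\big(H^{-1},h^{-2/5}\big)\qquad\text{if }C_*h^{4/5}\le H\le H_*,
\end{equation}
where $C_*$ and $H_*$ are constants (Theorem~\ref{thm:TL}, which also treats smaller overlaps). In particular the exponent $4$ in \eqref{eq:BDS} cannot be replaced by any number less than $2$, even for generous overlap, at the exact discrete active set, and with a constant that depends on the data. Adding more levels does not remove the polynomial growth (Theorem~\ref{thm:ML}). A weaker result holds for nondegenerate contact along a nowhere algebraic closed curve if the load is slightly perturbed (Theorem~\ref{thm:Curve}).

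The exponents have a simple heuristic explanation. A node at distance $d$ from the segment clears the obstacle by about $d^2$. Such nodes occur at intervals $s\approx h^2/d$, and between supports with this spacing the plate sags by about $s^3$. The balance $d^2\approx s^3$ gives $s=h^{4/5}$ and $d=h^{6/5}$. These supports are just close enough to a line for the plate to rotate about them with bounded energy. A coarse function cannot follow their zigzag, and truncating it costs $s^{-1}(d/h)^2=h^{-2/5}$.

Thin coincidence sets are natural for plates: the coincidence set has no interior whenever $\Delta^2\psi<f$ (cf.\ Example~3 in the preprint version of \cite{BDS14}). We know of no earlier determination of the size of the discrete active set in such a case. The $O(h)$ energy error estimate of \cite{BDS14} is too weak for this purpose, and we replace it by a supercloseness estimate of order $h^{6/5}$.

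Truncation comes from multigrid methods for second order obstacle problems \cite{Kornhuber,GK}. The upper bounds of \cite{BDS18} were carried over to optimal control problems in \cite{BDS20} and to interior penalty methods in \cite{BSW}. Park \cite{Park1} obtained upper bounds in terms of $H/h$ and $H/\delta$ for a nonlinear two-level method. The closest lower bounds are those of Brenner \cite{Brenner00}, for small overlap without an obstacle, and those of Park \cite{Park2}, for multigrid methods for second order problems in the worst case over the data.

Section~\ref{sec:PUM} describes the discretization and Section~\ref{sec:Example} the example. The active set is analyzed in Section~\ref{sec:Active}. After introducing the subdomains in Section~\ref{sec:DD}, we treat the two-level and multilevel preconditioners in Sections~\ref{sec:TL} and~\ref{sec:ML}. Curved coincidence sets are considered in Section~\ref{sec:Curve}, and Section~\ref{sec:Conclusions} lists what remains open.

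\section{A Partition of Unity Method}\label{sec:PUM}
We write $\|\cdot\|$ for the norm of $L_2(\O)$ and $|\cdot|_{m,G}$ for the seminorm of $H^m(G)$, omitting $G$ when it is the whole domain. Functions in $\ES$ are extended by zero. The constants in $\ls$, $\gs$ and $\approx$ may depend on the data but not on $h$, $H$ or $\delta$, and $h$ is always assumed to be sufficiently small.

We use the space $V_h\subset\ES$ of \cite[Section~2]{BDS14} with the flat-top parameter $1/3$, as in the computations there. With $n$ patches in each direction the mesh size is $h=1/(n-\frac13)$. A member of $V_h$ has the form $\sum_i\phi_iP_i$. Here the $\phi_i\geq0$ form a piecewise bicubic partition of unity and are supported in squares of side $4h/3$. The $P_i$ are biquadratic polynomials, subject to the boundary conditions on the patches that meet $\p\O$. We need the following properties.
\begin{itemize}
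\item The members of $V_h$ are $C^1$. They are polynomials of total degree at most $10$ on the cells of a rectangular grid with spacings $h/3$ and $2h/3$.
\item The degrees of freedom are the values on the set $\cN_h$ of points of the lattice $(-\frac12,-\frac12)+\frac h3\Z^2$ that lie in $\O$ at distance at least $2h/3$ from $\p\O$. The nodal basis function $\varphi_p$ has a support of diameter $O(h)$, and $|\varphi_p|_{W^m_\infty}\ls h^{-m}$ for $m\le2$.
\item Away from $\p\O$ the basis is invariant under translations by $h\Z^2$, and the interpolant $\Pi_hw=\sum_pw(p)\varphi_p$ reproduces quadratic polynomials.
\end{itemize}
The usual interpolation and inverse estimates hold. In particular, for $w\in\ES$ and $v\in V_h$,
\begin{equation}\label{eq:Std}
 |\Pi_hw|_2\ls|w|_2,\qquad h^4|v|_2^2\ls\|v\|^2\approx h^2\sum_{p\in\cN_h}v(p)^2.
\end{equation}

The discrete solution $u_h$ minimizes the energy in \eqref{eq:OP} over all $v\in V_h$ with $v\ge\psi$ on $\cN_h$. By \cite[Theorem~3.2]{BDS14},
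\begin{equation}\label{eq:Conv}
 |u-u_h|_2\ls h.
\end{equation}
There are multipliers $\lambda_p\ge0$, vanishing where $u_h(p)>\psi(p)$, such that
\[
 a(u_h,v)-(f,v)=\lambda_h(v):=\sum_{p\in\cN_h}\lambda_pv(p)\qquad\forall\,v\in V_h.
\]
The \emph{active set} is $\fA=\{p\in\cN_h:\lambda_p>0\}$. Whenever the primal-dual active set algorithm terminates, this is the set used in its last step. Our proofs apply equally to any set between $\fA$ and $\{p\in\cN_h:u_h(p)=\psi(p)\}$.

The truncation $\tT:V_h\to V_h$ replaces the nodal values on $\fA$ by zero. Its range is $\tV_h$, and $\tA:\tV_h\to\tV_h'$ is the operator induced by $a(\cdot,\cdot)$.

For a disc $B$ of radius $r$, let $L_Bw$ be the affine function with the same mean value and mean gradient on $B$ as $w$. The Poincar\'e and Sobolev inequalities give
\begin{equation}\label{eq:Affine}
 \|w-L_Bw\|_{L_\infty(B)}\ls r|w|_{2,B}.
\end{equation}
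If $w$ vanishes on a disc of comparable radius inside $B$, it follows that
\begin{equation}\label{eq:Vanish}
 \|w\|_{L_\infty(B)}\ls r|w|_{2,B}.
\end{equation}

\section{An Obstacle Problem with Contact Along a Segment}\label{sec:Example}
Fix $\theta\in(0,\pi/2)$ and introduce the rotated coordinates
\[
 \xi(x)=x_1\cos\theta+x_2\sin\theta,\qquad \eta(x)=-x_1\sin\theta+x_2\cos\theta.
\]
We assume that $\tan\theta$ is badly approximable, which means that
\begin{equation}\label{eq:BA}
 |k|\,|\eta(k)|\ge c_\theta>0\qquad\forall\,k\in\Z^2\setminus\{0\}.
\end{equation}
For $\theta=\pi/6$ this holds with $c_\theta=\frac14$, because $|3k_2^2-k_1^2|\ge1$.

Let $\psi(x)=1-5|x|^2+|x|^4$, which is negative at the points of $\bar\O$ with $|x|\ge0.47$. Choose $\zeta\in C_c^\infty(\O)$ with $0\le\zeta\le1$ and $\zeta=1$ for $|x|\le0.47$. We set
\begin{equation}\label{eq:Data}
 u=\zeta(\psi+g),\qquad g=\eta^2+\mu(\xi)|\eta|^3+\gamma(\xi),
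\end{equation}
where $\mu(\xi)=(1-16\xi^2)_+^8$ and $\gamma(\xi)=(16\xi^2-1)_+^8$. Then $u-\psi=\zeta g-(1-\zeta)\psi$ is nonnegative on $\bar\O$ and vanishes exactly on
\[
 \Gamma=\{\eta=0,\ |\xi|\le\tfrac14\}.
\]
Since the fourth derivative of $|\eta|^3$ is $12$ times the Dirac measure, we have
\[
 \Delta^2u=f+\lambda,\qquad\lambda(v)=12\int_\Gamma\mu v\,d\xi,
\]
with a Lipschitz function $f$, which we take as the load. For $v\in K$ we get $a(u,v-u)-(f,v-u)=\lambda(v-\psi)\ge0$, so $u$ solves \eqref{eq:OP}. Note that $u$ has compact support, belongs to $W^3_\infty$, and belongs to $W^4_\infty$ on each side of the line $\eta=0$. These data are used up to the end of Section~\ref{sec:ML}.

The trace theorem on the lines $\eta=\text{const}$ gives, for $2\le m<\infty$ and $r>0$,
\begin{equation}\label{eq:Strip}
 \int_{|\eta|\le r}|\nabla w|^m\,dx\le C_m\,r\,|w|_2^m\qquad\forall\,w\in\ES.
\end{equation}
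By \eqref{eq:BA}, distinct nodes $p$ and $q$ satisfy
\begin{equation}\label{eq:Sep}
 |p-q|\,|\eta(p)-\eta(q)|\gs h^2.
\end{equation}
For $0<d\le h$, the nodes with $|\eta|\le2d$ are therefore at mutual distances $\gs h^2/d\ge d$. Hence
\begin{equation}\label{eq:Count}
 \text{a disc of radius $R$ contains $\ls1+Rd/h^2$ nodes with $|\eta|\le2d$.}
\end{equation}
The next lemma shows that these nodes also leave no long gaps.

\begin{lemma}\label{lem:Lattice}
There is a constant $C_0$ with the following property. Let $0<d\le h$, $r=h^2/d\le h^{1/2}$, $|x|\le0.3$ and $|\eta(x)|\le2d$, and let $B_x$ be the disc with center $x$ and radius $C_0r$. Then there are nodes $q_\pm\in B_x$ and weights $t_\pm\ge0$ with sum $1$ such that $|\eta(q_\pm)|\le d/2$, $\sum t_\pm\xi(q_\pm)=\xi(x)$ and
\begin{equation}\label{eq:Three}
 \Big|\sum t_\pm w(q_\pm)-w(x)\Big|\ls r|w|_{2,B_x}+d\,|\nabla L_{B_x}w|\qquad\forall\,w\in\ES.
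\end{equation}
\end{lemma}
\begin{proof}
In the coordinates $(X,Y)=(\xi/r,\eta/d)$ the lattice $\frac h3\Z^2$ has covolume $1/9$. By \eqref{eq:BA} and $d\le r$, its nonzero vectors satisfy $(|X|+|Y|)|Y|\gs1$. Minkowski's second theorem \cite{Cassels} bounds the product of the two successive minima by a multiple of the covolume. So the covering radius is at most a constant $R\ge1$ that does not depend on $d\in(0,h]$.

Applying this with $d/(2R)$ in place of $d$, we see that every part of the strip $|\eta|\le d/2$ of length $4R^2r$ contains a point of any translate of the lattice. This provides $q_\pm$ on the two sides of $x$. Since $|\sum t_\pm q_\pm-x|\le3d$, the estimate \eqref{eq:Three} follows from \eqref{eq:Affine}.
\end{proof}

\section{The Discrete Active Set}\label{sec:Active}
From now on
\[
 s=h^{4/5},\qquad\text{so that}\qquad s^{3/2}=h^{6/5},\quad s^{5/2}=h^2,\quad (s/h)^2=h^{-2/5}.
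\]
We first modify $\Pi_hu$ by a periodic corrector. This device is familiar from homogenization and from the study of superconvergence on periodic meshes \cite{BSUG}.

\begin{lemma}\label{lem:Corrector}
There exists $U_h\in V_h$ such that $e_h=u-U_h$ satisfies $\|e_h\|_{L_\infty(\O)}\ls h^3$ and
\begin{equation}\label{eq:Consistency}
 |a(e_h,v)|\ls s^{3/2}|v|_2\qquad\forall\,v\in V_h.
\end{equation}
\end{lemma}
\begin{proof}
Since $u$ has compact support, we may work with the periodic extension of the basis to $\R^2$. If $P$ is a cubic polynomial, then $P-\Pi_hP$ is $h\Z^2$-periodic, because a translate of $P$ differs from $P$ by a quadratic. Let $w_P$ be the periodic combination of the $\varphi_p$, with mean zero, that minimizes the $H^2$ seminorm of $E_P=P-\Pi_hP-w_P$ over a period cell. It depends linearly on $D^3P$, and $\|w_P\|_{L_\infty}\ls h^3|D^3P|$ by scaling. Testing with the periodization of $\varphi_p$ gives
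\begin{equation}\label{eq:Cell}
 \int_{\R^2}D^2E_P:D^2\varphi_p\,dx=0.
\end{equation}

Let $P_p$ be the cubic Taylor polynomial of $u$ at $p$, taken from one side if $\eta(p)=0$. Define $U_h$ by $U_h(p)=u(p)+w_{P_p}(p)$. Then $|e_h|_{W^m_\infty}\ls h^{3-m}$ for $m\le2$, and hence $|a(e_h,\varphi_p)|\ls h$ for all $p$. If $|\eta(p)|\ge Ch$ with $C$ large, the second derivatives of
\[
 e_h-E_{P_p}=(I-\Pi_h)(u-P_p)-\sum_q(w_{P_q}-w_{P_p})(q)\,\varphi_q
\]
are $O(h^2)$ on the support of $\varphi_p$. For these nodes \eqref{eq:Cell} gives $|a(e_h,\varphi_p)|\ls h^2$.

Let $v_s$ be the convolution of $v$ with a radial mollifier of radius $s$, so that $|v_s|_3\ls s^{-1}|v|_2$. Using the interpolation estimate for the first term and one integration by parts for the second, we find
\[
 |a(e_h,\Pi_hv_s)|\le|a(e_h,\Pi_hv_s-v_s)|+|a(e_h,v_s)|\ls h^2|v_s|_3\ls s^{3/2}|v|_2.
\]
It remains to bound $a(e_h,v-\Pi_hv_s)=\sum_p(v-v_s)(p)\,a(e_h,\varphi_p)$. Tile the support of $e_h$ and its neighboring nodes by $O(s^{-2})$ squares $S$ of side $s$. Mollification preserves affine functions, so \eqref{eq:Affine} gives $\|v-v_s\|_{L_\infty(S)}\ls s|v|_{2,B_S}$, where $B_S$ is the concentric disc of radius $2s$. The sum of $|a(e_h,\varphi_p)|$ over $p\in S$ is $O(s)$ for the $O(s^{-1})$ squares that meet the strip $|\eta|\le Ch$, and it is $O(s^2)$ for the others. The Cauchy--Schwarz inequality now gives
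\[
 |a(e_h,v-\Pi_hv_s)|\ls(s^2s^{-1/2}+s^3s^{-1})|v|_2\ls s^{3/2}|v|_2.\qedhere
\]
\end{proof}

Let $W=u_h-U_h$. By \eqref{eq:Conv}, $u_h\to u$ uniformly, so $\fA$ lies in the disc $|x|\le0.3$. Moreover $\sum_p\lambda_p=\lambda_h(\Pi_h\zeta)\ls1$. We have
\begin{alignat}{2}
 a(W,v)&=\lambda_h(v)-\lambda(v)+a(e_h,v)&\qquad&\forall\,v\in V_h,\label{eq:W1}\\
 W(q)+g(q)&\ge-Ch^3&&\text{for nodes $q$ with $|q|\le0.47$},\label{eq:W2}\\
 W(p)+g(p)&\le Ch^3&&\text{for }p\in\fA.\label{eq:W3}
\end{alignat}

\begin{lemma}\label{lem:Super}
We have $|W|_2\ls s^{3/2}$.
\end{lemma}
\begin{proof}
By \eqref{eq:W3}, $\lambda_h(W)\le Ch^3$. For $x\in\Gamma$ we apply Lemma~\ref{lem:Lattice} with $d=s^{3/2}$ and $r=s$. Since $g(q_\pm)\ls s^3$, the estimates \eqref{eq:Three} and \eqref{eq:W2} give
\[
 -W(x)\le C\big(s^3+s|W|_{2,B_x}+s^{1/2}|W|_{1,B_x}\big).
\]
By Fubini's theorem and \eqref{eq:Strip},
\[
 \int_\Gamma|W|_{2,B_x}^2\,d\xi\ls s|W|_2^2,\qquad\int_\Gamma|W|_{1,B_x}^2\,d\xi\ls s^2|W|_2^2.
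\]
Hence $-\lambda(W)\le C(s^3+s^{3/2}|W|_2)$. Taking $v=W$ in \eqref{eq:W1} and using \eqref{eq:Consistency}, we obtain $|W|_2^2\ls s^3+s^{3/2}|W|_2$.
\end{proof}

We measure the distance of a node from the line by
\[
 \rho_p=\max\big(1,|\eta(p)|/s^{3/2}\big).
\]

\begin{lemma}\label{lem:Tail}
Uniformly in $\rho\ge1$,
\begin{equation}\label{eq:Tail}
 \#\{p\in\fA:\,\rho\le\rho_p<2\rho\}\ls\rho^{-6}s^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $p\in\fA$. By \eqref{eq:W3} and Lemma~\ref{lem:Super}, $g(p)\ls s^{3/2}$. Thus $|\eta(p)|\ls s^{3/4}$ and $(|\xi(p)|-\frac14)_+\ls s^{3/16}$. Within distance $C_0s$ of $p$ we therefore have $|\gamma'|\ls s^{21/16}=h^{21/20}$ and $|\gamma''|\ls s$.

We claim that $|\eta(p)|\le h$. Otherwise let $q$ be the vertical neighbor of $p$ that is closer to the line. Then $\eta(p)^2-\eta(q)^2\gs h|\eta(p)|$, while the other two terms of $g$ change by $O(h\eta(p)^2)+o(h^2)$. So $g(p)-g(q)\gs h^2$, and \eqref{eq:W2} and \eqref{eq:W3} give $W(q)-W(p)\gs h^2$. This is impossible, since the inverse and Sobolev inequalities give
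\[
 \|\nabla W\|_{L_\infty}\ls h^{-1/10}\|\nabla W\|_{L_{20}}\ls h^{11/10}.
\]

Put $d=\rho s^{3/2}$ and $r=h^2/d=s/\rho$. By the claim we may assume that $d\le h$. For bounded $\rho$, \eqref{eq:Tail} follows from \eqref{eq:Count}. So let $\rho$ be large, and let $p$ be active with $d\le|\eta(p)|<2d$. We apply Lemma~\ref{lem:Lattice} with $x=p$. Then
\[
 g(p)\ge d^2+\gamma(\xi(p)),\qquad \sum t_\pm g(q_\pm)\le\tfrac13d^2+\gamma(\xi(p))+Cr^2s.
\]
By \eqref{eq:W2} and \eqref{eq:W3},
\[
 \sum t_\pm W(q_\pm)-W(p)\ge\tfrac23d^2-Cs^3\ge\tfrac12d^2
\]
once $\rho$ exceeds a fixed constant. In view of \eqref{eq:Three} and H\"older's inequality,
\[
 \text{either}\quad|W|_{2,B_p}^2\gs d^4/r^2=\rho^6s^4\quad\text{or}\quad\int_{B_p}|\nabla W|^7dx\gs r^2d^7.
\]
The discs $B_p$ have bounded overlap by \eqref{eq:Sep}, and they lie in a strip $|\eta|\le Cr$. By Lemma~\ref{lem:Super} and \eqref{eq:Strip}, their number is
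\[
 \ls\frac{s^3}{\rho^6s^4}+\frac{r\,s^{21/2}}{r^2d^7}=2\rho^{-6}s^{-1}.\qedhere
\]
\end{proof}

Summing \eqref{eq:Tail} over dyadic $\rho$ gives
\begin{equation}\label{eq:Moment}
 s\sum_{p\in\fA}\rho_p^4\ls1.
\end{equation}
The estimate \eqref{eq:Tail} also shows that $\rho_p\ls s^{-1/6}$ on $\fA$. Together with \eqref{eq:Sep} this gives
\begin{equation}\label{eq:Isolated}
 |\eta(p)|\ls h^{16/15},\qquad|p-q|\gs h^{14/15}\qquad(p,q\in\fA,\ p\ne q).
\end{equation}
So the active nodes are isolated on the scale of the mesh. We show next that they are present, and not collinear, along most of the middle part of $\Gamma$.

\begin{lemma}\label{lem:Triples}
For each $\eps>0$ there is a constant $C_\eps$ with the following property. Let $G_\eps$ be the set of $\xi_0\in[-\frac16,\frac16]$ for which the rectangle
\begin{equation}\label{eq:Rect}
 |\xi-\xi_0|\le C_\eps s,\qquad|\eta|\le C_\eps s^{3/2}
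\end{equation}
contains three noncollinear active nodes. Then $[-\frac16,\frac16]\setminus G_\eps$ has measure at most $\eps$ for $h\le h_0(\eps)$.
\end{lemma}
\begin{proof}
Let $M\ge1$. The implied constants in this proof do not depend on $M$. Consider the intervals $I_k=[kMs,(k+1)Ms)$ contained in $[-\frac15,\frac15]$. Call $I_k$ good if some $p\in\fA$ has $\xi(p)\in I_k$ and $\rho_p\le M$.

Suppose that $N$ of the intervals contain no point of $\xi(\fA)$. Let $\phi$ be a sum of $N$ scaled copies of a fixed nonnegative bump of height $1$, one in each of the corresponding rectangles $I_k\times(-Ms,Ms)$ and centered on $\Gamma$. Then $\lambda_h(\Pi_h\phi)=0$ and $|\Pi_h\phi|_2\ls\sqrt N/(Ms)$. Moreover $\lambda(\Pi_h\phi)\gs NMs$, because $|\phi-\Pi_h\phi|\ls h/s$. From \eqref{eq:W1}, \eqref{eq:Consistency} and Lemma~\ref{lem:Super} we get
\[
 NMs\ls s^{3/2}\sqrt N/(Ms),\qquad\text{that is,}\qquad NMs\ls M^{-3}.
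\]
By \eqref{eq:Tail} there are $\ls M^{-6}s^{-1}$ active nodes with $\rho_p>M$. So the intervals that are not good have total length $\ls M^{-3}$.

Suppose that $I_k$, $I_{k+1}$ and $I_{k+m}$ are good, with nodes $p_1$, $p_2$ and $p_3$. Then $|p_1-p_2|\le3Ms$. If the three nodes are collinear, \eqref{eq:Sep} gives
\[
 2Ms^{3/2}\ge|\eta(p_3)-\eta(p_1)|=|p_3-p_1|\frac{|\eta(p_2)-\eta(p_1)|}{|p_2-p_1|}\gs(m-1)\frac{s^{3/2}}M.
\]
We fix $m=m(M)$ so large that this is impossible. For small $h$, the points of $[-\frac16,\frac16]$ lying in an $I_k$ for which one of these three intervals is not good have measure $\ls M^{-3}$. It suffices to take $M$ large and $C_\eps=(m+1)M$.
\end{proof}

\begin{theorem}\label{thm:Active}
For the data of Section~\ref{sec:Example} and all sufficiently small $h$,
\[
 \#\fA\approx h^{-4/5}\qquad\text{and}\qquad\Big(\frac1{\#\fA}\sum_{p\in\fA}\eta(p)^2\Big)^{1/2}\approx h^{6/5}.
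\]
\end{theorem}
\begin{proof}
A node belongs to the rectangle \eqref{eq:Rect} for a set of $\xi_0$ of measure at most $2C_\eps s$. So Lemma~\ref{lem:Triples} with $\eps=\frac16$ gives $\#\fA\gs s^{-1}$. Both upper bounds now follow from \eqref{eq:Moment}. By \eqref{eq:Count}, at most half of the active nodes satisfy $|\eta|\le cs^{3/2}$ if $c$ is a small constant.
\end{proof}

Although the active nodes are not collinear, the plate can still rotate about $\Gamma$.

\begin{lemma}\label{lem:Hinge}
There exists $z_h\in\tV_h$ with $|z_h|_2\ls1$ and $|z_h-\zeta\eta|\le h$ on $\cN_h$.
\end{lemma}
\begin{proof}
For $p\in\fA$ let $p'$ be a nearest other active node, and let $r_p=\frac12\min(s,|p-p'|)$. The open discs with centers $p$ and radii $r_p$ are disjoint. Let $\beta$ be a smooth function supported in the open unit disc, with $0\le\beta\le1=\beta(0)$. Put
\[
 z=\zeta\eta-\sum_{p\in\fA}\eta(p)\,\beta\Big(\frac{\cdot-p}{r_p}\Big),\qquad z_h=\Pi_hz.
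\]
Then $z$ vanishes on $\fA$ and $|z-\zeta\eta|\le h$. By \eqref{eq:Sep} we have $r_p^{-1}\ls\max(\rho_p,\rho_{p'})/s$. A point of a planar set is a nearest neighbor of at most six others. Hence, by \eqref{eq:Std} and \eqref{eq:Moment},
\[
 |z_h|_2^2\ls1+\sum_{p\in\fA}\frac{\eta(p)^2}{r_p^2}\ls1+s\sum_{p\in\fA}(\rho_p^4+\rho_{p'}^4)\ls1.\qedhere
\]
\end{proof}

\section{Domain Decomposition}\label{sec:DD}
We cut $\O$ by vertical and horizontal lines into rectangles with sides $\approx H$. Each rectangle is enlarged within $\O$ by a width $\approx\delta$, where $h\le\delta\le H$. The resulting rectangles $D_1,\dots,D_J$ have bounded overlap. There is a partition of unity $\chi_1,\dots,\chi_J\ge0$ such that $\chi_j$ vanishes in $\O\setminus D_j$, $|\chi_j|_{W^m_\infty}\ls\delta^{-m}$ for $m\le2$, and $\nabla\chi_j$ is supported in a layer $S_j$ of width $O(\delta)$ along $\p D_j$.

As in \cite{DW,Brenner96}, we apply the trace estimate
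\[
 |w|_{0,S_j}^2\ls\delta\big(H^{-1}|w|_{0,D_j}^2+H|w|_{1,D_j}^2\big)
\]
to $y$ and $\nabla y$. This gives
\begin{equation}\label{eq:Overlap}
 \sum_{j=1}^J|\chi_jy|_2^2\ls(H/\delta)^3\big(H^{-4}\|y\|^2+|y|_2^2\big)\qquad\forall\,y\in\ES.
\end{equation}

\section{The Two-Level Additive Schwarz Preconditioner}\label{sec:TL}
Let $V_H$ be the space of Section~\ref{sec:PUM} with mesh size $H$. Following \cite{BDS18}, set $\tV_0=\tT\Pi_hV_H$, and for $1\le j\le J$ let $\tV_j$ consist of the $v\in\tV_h$ that are zero at the nodes outside $D_j$. The operator $\BTL\tA$ is the sum of the $a$-orthogonal projections onto $\tV_0,\dots,\tV_J$. By the additive Schwarz theory \cite{TW} we have $1\le\lambda_{\max}(\BTL\tA)\ls1$ and
\begin{equation}\label{eq:Lions}
 \frac1{\lambda_{\min}(\BTL\tA)}=\max_{v\in\tV_h,\ |v|_2=1}\ \min\Big\{\sum_{j=0}^J|v_j|_2^2:\ v_j\in\tV_j,\ \sum_{j=0}^Jv_j=v\Big\}.
\end{equation}

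Consider discs $Q\subset\{|x|\le\frac16\}$ of radius $R$ whose centers $x_Q$ lie on $\Gamma$. We call $Q$ \emph{$\eps$-regular} if $G_\eps$ covers at least half of the interval $|\xi-\xi(x_Q)|\le R/2$.

\begin{remark}\label{rem:Regular}\rm
In a family of such discs with bounded overlap, the number that are not $\eps$-regular is $\ls\eps/R$, by Lemma~\ref{lem:Triples}. If the family has $\gs1/R$ members, we can therefore fix $\eps$, independently of $h$ and $R$, so that at least half of them are $\eps$-regular.
\end{remark}

The next lemma shows that a truncated polynomial needs a large energy to rotate about $\Gamma$. Its use of the minimal area of a lattice triangle is a classical idea of Jarn\'\i k \cite{Jarnik}.

\begin{lemma}\label{lem:Rigid}
Fix $\eps>0$. There is a constant $C_1$ such that the following holds for every $\eps$-regular disc $Q$ of radius $R\ge C_1s$. If $v\in\tV_h$ agrees with a polynomial $P$ of degree at most $10$ at the inactive nodes in $Q$, then
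\begin{equation}\label{eq:Rigid}
 \|\nabla P\|_{L_\infty(Q\cap\Gamma)}^2\ls h^{2/5}R^{-1}|v|_{2,Q}^2.
\end{equation}
The constants depend on $\eps$.
\end{lemma}
\begin{proof}
Let $E=|v|_{2,Q}$, and let $Q'$ be the concentric disc of radius $3R/4$. For $p\in\fA\cap Q'$ the nodes $p+(kh/3,0)$, $1\le k\le11$, are inactive by \eqref{eq:Isolated}. The eleventh difference of $v$ along this row, starting at $p$, is therefore $\pm P(p)$. This difference annihilates affine functions, so \eqref{eq:Affine} bounds it by $Ch|v|_{2,B}$, where $B$ is the disc of radius $4h$ about $p$. These discs are disjoint, and we obtain
\begin{equation}\label{eq:R1}
 \sum_{p\in\fA\cap Q'}P(p)^2\ls h^2E^2.
\end{equation}
By \eqref{eq:Affine} we also have $|P-L_Qv|\ls RE$ at the inactive nodes in $Q$. Every point of $Q$ is within $O(h)$ of such a node, and $h/R$ is small. The inverse estimates for polynomials extend the bound to all of $Q$ and give $\|D^2P\|_{L_\infty(Q)}\ls E/R$.

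Let $P_0(\xi)$ and $P_1(\xi)$ be the restrictions of $P$ and $\p_\eta P$ to the line $\eta=0$, and let $\alpha_0$ and $\alpha_1$ be their maximum norms on $Q\cap\Gamma$. Let $G$ be the set of $\xi_0\in G_\eps$ with $|\xi_0-\xi(x_Q)|\le R/2$. For $\xi_0\in G$ the rectangle \eqref{eq:Rect} lies in $Q'$ if $C_1$ is large. Let $\sigma(\xi_0)$ be the maximum of $|P|$ over the active nodes in this rectangle. Then \eqref{eq:R1} gives $\int_G\sigma^2d\xi\ls sh^2E^2$.

Since $|P_0''|\ls\alpha_0/R^2$, on the rectangle we have
\[
 \big|P-P_0(\xi_0)-P_0'(\xi_0)(\xi-\xi_0)-P_1(\xi_0)\eta\big|\ls(s/R)^2\alpha_0+s^{5/2}E/R.
\]
In the coordinates $((\xi-\xi_0)/s,\eta/s^{3/2})$ the rectangle has a fixed size, and three noncollinear nodes span a triangle of area at least $1/18$. The coefficients of an affine function in these coordinates are thus controlled by its values at the three nodes. It follows that
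\[
 |P_0(\xi_0)|+s^{3/2}|P_1(\xi_0)|\ls\sigma(\xi_0)+(s/R)^2\alpha_0+h^2E/R\qquad\forall\,\xi_0\in G.
\]
By the Remez inequality \cite{BE}, the maximum of a polynomial of degree at most $10$ on an interval is at most a constant times its root mean square over any subset filling a quarter of the interval. Hence
\[
 \alpha_0+s^{3/2}\alpha_1\ls(s/R)^{1/2}hE+(s/R)^2\alpha_0+h^2E/R.
\]
For large $C_1$ the second term on the right can be absorbed, and the third is smaller than the first. Finally, on $Q\cap\Gamma$ we have $|\nabla P|\ls\alpha_0/R+\alpha_1\ls(h/s)R^{-1/2}E$, which is \eqref{eq:Rigid}.
\end{proof}

\begin{theorem}\label{thm:TL}
For the data of Section~\ref{sec:Example} there are positive constants $C_*$ and $H_*$ such that, whenever $C_*h^{4/5}\le H\le H_*$ and $h\le\delta\le H$,
\begin{equation}\label{eq:TL}
 \min\Big(\frac{H^2}{\delta^3},h^{-2/5}\Big)\ls\kappa(\BTL\tA)
 \ls\min\Big(\frac{H^2}{\delta^3},\,h^{-2/5}+\frac{H^3}{\delta^3}\log\frac Hh\Big).
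\end{equation}
\end{theorem}
\begin{proof}
\emph{The lower bound.} Let $z_h=\sum_{j=0}^Jv_j$ with $v_j\in\tV_j$, where $z_h$ is the function in Lemma~\ref{lem:Hinge}. Write $v_0=\tT\Pi_hv_H$ and $y=\sum_{j\ge1}v_j$. There are $\approx H^{-1}$ vertical cutting lines that meet $\Gamma$ in $|\xi|\le\frac18$. For the $i$th of them let $\Sigma_i$ be a nearest column of nodes, and let $m_i$ be the point where the line through $\Sigma_i$ meets $\Gamma$.

If $D_j$ meets $\Sigma_i$, then $v_j$ vanishes on a half-plane whose boundary is vertical and within $O(\delta)$ of $\Sigma_i$. So we can cover $\Sigma_i$ with bounded overlap by discs of radius $C\delta$ on which \eqref{eq:Vanish} applies to $v_j$. Each disc contains $O(\delta/h)$ nodes of $\Sigma_i$, and each $D_j$ meets a bounded number of the columns. Therefore
\begin{equation}\label{eq:L1}
 h\sum_i\sum_{p\in\Sigma_i}y(p)^2\ls\delta^3\sum_{j=1}^J|v_j|_2^2.
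\end{equation}
(An interface estimate of this type also underlies \cite{Brenner00}.)

The column $\Sigma_i$ lies in a closed vertical strip of cells of the grid of $V_H$. The part of $\Gamma$ in this strip has length $\approx H$ and meets a bounded number of cells. One of these closed cells, $T_i$, contains a piece of $\Gamma$ of length $\gs H$. Since $0<\theta<\pi/2$, it contains a disc $Q_i$ of radius $c_1H$ centered on $\Gamma$, with $c_1$ fixed. The discs have bounded overlap, and they lie in $\{|x|\le\frac16\}$ if $H_*$ is small. We fix $\eps$ by Remark~\ref{rem:Regular}, take $C_*\ge\max(1,C_1/c_1)$, and keep only the $\approx H^{-1}$ indices for which $Q_i$ is $\eps$-regular.

Let $P$ be the polynomial that equals $v_H$ on $T_i$. By \eqref{eq:Isolated} at most one node of $\Sigma_i$ is active. At the other nodes of $\Sigma_i\cap T_i$ we have $\eta-P=y+O(h)$. The point $m_i$ is within $O(H)$ of $T_i$, so the equivalence of norms for polynomials on the vertical line gives
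\[
 \Big|\cos\theta-\frac{\p P}{\p x_2}(m_i)\Big|^2\ls H^{-3}h\sum_{p\in\Sigma_i}y(p)^2+\frac{h^2}{H^2}.
\]
The equivalence of norms on the line $\eta=0$ gives $|\nabla P(m_i)|\ls\|\nabla P\|_{L_\infty(Q_i\cap\Gamma)}$. Since $h/H$ is small, Lemma~\ref{lem:Rigid} yields
\[
 1\ls h^{2/5}H^{-1}|v_0|_{2,Q_i}^2+H^{-3}h\sum_{p\in\Sigma_i}y(p)^2.
\]
Summing over $i$ and using \eqref{eq:L1}, we obtain
\[
 1\ls h^{2/5}|v_0|_2^2+\frac{\delta^3}{H^2}\sum_{j=1}^J|v_j|_2^2.
\]
As $|z_h|_2\ls1$, the lower bound follows from \eqref{eq:Lions}.

\emph{The upper bound.} Let $v\in\tV_h$ with $|v|_2=1$. Let $\{\Phi_i\}$ be the partition of unity of $V_H$, let $\omega_i$ be the support of $\Phi_i$, and let $B_i$ be the concentric disc of radius $2H$. Put
\[
 E_i=|v|_{2,B_i},\qquad L_i^0=L_{B_i}v,\qquad b_i=|\nabla L_i^0|.
\]
We shall choose affine functions $L_i$, with $L_i=0$ if $\omega_i$ meets $\p\O$, and set
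\[
 v_H=\sum_i\Phi_iL_i,\qquad v_0=\tT\Pi_hv_H,\qquad v_j=\tT\Pi_h\big(\chi_j(v-v_H)\big).
\]
Then $v_j\in\tV_j$ and $\sum_{j=0}^Jv_j=v$. With $\tau_i=H^{-1}\|v-L_i\|_{L_\infty(B_i)}$, the product rule gives
\[
 H^{-4}\|v-v_H\|^2+|v-v_H|_2^2\ls1+\sum_i\tau_i^2.
\]
By \eqref{eq:Std} we have $|\tT\Pi_hw|_2^2\ls|w|_2^2+h^{-2}\sum_{p\in\fA}w(p)^2$ for $w\in\ES$. Since $v=0$ on $\fA$, \eqref{eq:Overlap} implies
\begin{equation}\label{eq:U1}
 \sum_{j=0}^J|v_j|_2^2\ls\frac{H^3}{\delta^3}\Big(1+\sum_i\tau_i^2\Big)+h^{-2}\sum_i\sum_{p\in\fA\cap\omega_i}L_i(p)^2.
\end{equation}

The patches that meet $\p\O$ contain no active nodes, and for them $\tau_i\ls E_i$ by \eqref{eq:Vanish}. On the other patches without active nodes we take $L_i=L_i^0$, and again $\tau_i\ls E_i$. Let $\mathcal I$ be the set of remaining indices. The corresponding discs lie in a strip $|\eta|\le CH$, so \eqref{eq:Strip} gives
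\begin{equation}\label{eq:U2}
 H\sum_{i\in\mathcal I}b_i^m\ls1\qquad(m=2,14).
\end{equation}
Our first choice is $L_i=0$ for $i\in\mathcal I$. Since $v$ has a zero in $B_i$, we have $\tau_i\ls E_i+b_i$. The right-hand side of \eqref{eq:U1} is then $\ls H^2/\delta^3$.

Our second choice is as follows. If $\omega_i$ contains a single active node $p$, we take $L_i=L_i^0-L_i^0(p)$, so that $L_i(p)=0$ and $\tau_i\ls E_i$. If it contains distinct active nodes $p$ and $q$, we take $L_i=(\p_\eta L_i^0)\,\eta$. In this case $L_i^0-L_i$ depends only on $\xi$, and it agrees with $(L_i^0-v)-L_i$ at $p$ and $q$. Its value at $p$ is $O(HE_i+b_i\rho_ps^{3/2})$.

To bound its slope we use three facts. First, $|\xi(p)-\xi(q)|\approx|p-q|$ by \eqref{eq:Isolated}. Second, \eqref{eq:Sep} gives
\[
 \frac{|\eta(p)-\eta(q)|}{|p-q|}\ls h^{-2}|\eta(p)-\eta(q)|^2\ls s^{1/2}(\rho_p^2+\rho_q^2).
\]
Third, the discrete Sobolev inequality \cite[Section~4.9]{BS} gives $\|\nabla(v-L_i^0)\|_{L_\infty(\omega_i)}^2\ls E_i^2\log(H/h)$. Since $H\ge s$, we conclude that
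\[
 \tau_i^2\ls E_i^2\log\frac Hh+sb_i^2\sum_{p\in\fA\cap\omega_i}\rho_p^4.
\]
Moreover $h^{-2}L_i(p)^2\le h^{-2/5}sb_i^2\rho_p^2$ for all $p\in\fA\cap\omega_i$. In view of \eqref{eq:U1}, it only remains to show that
\begin{equation}\label{eq:U3}
 s\sum_{i\in\mathcal I}b_i^2\sum_{p\in\fA\cap\omega_i}\rho_p^4\ls1.
\end{equation}
For $\rho=1,2,4,\dots$ let $n_i$ be the number of active nodes in $\omega_i$ with $\rho\le\rho_p<2\rho$. Then $sn_i\ls\rho H$ by \eqref{eq:Count}, and $s\sum_in_i\ls\rho^{-6}$ by \eqref{eq:Tail}. H\"older's inequality and \eqref{eq:U2} give
\[
 \rho^4s\sum_in_ib_i^2\le\rho^4\Big(s\sum_in_i\Big)^{6/7}\Big(s\sum_in_ib_i^{14}\Big)^{1/7}\ls\rho^{4-\frac{36}7+\frac17}=\rho^{-1}.
\]
Summation over $\rho$ proves \eqref{eq:U3}.
\end{proof}

\begin{remark}\rm
The two sides of \eqref{eq:TL} have the same order whenever $(H/\delta)^3\log(H/h)\ls h^{-2/5}$.
\end{remark}

\subsection{Small Overlap}
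For $\delta\approx h$ the upper bound in \eqref{eq:TL} is at most $C(H/h)^3\log(H/h)$. The cost $h^{-2/5}$ of truncation is then smaller than the usual factor $(H/\delta)^3$, and the two bounds do not match.

\subsection{Generous Overlap}
For $\delta\approx H$ the theorem gives \eqref{eq:I2}. Since $J\approx H^{-2}$, we have in particular
\begin{alignat*}{2}
 \kappa(\BTL\tA)&\approx\sqrt J&\qquad&\text{if }h^{2/5}\le H\le H_*,\\
 \kappa(\BTL\tA)&\approx(H/h)^2&&\text{if }C_*h^{4/5}\le H\le2C_*h^{4/5}.
\end{alignat*}
So for this one obstacle problem there is no bound in terms of $H/\delta$ and powers of $|\log h|$.

\section{A Multilevel Additive Schwarz Preconditioner}\label{sec:ML}
Let $V_{h_k}$ be the space with $2^k$ patches in each direction, for $1\le k\le\ell$, and let $h=h_\ell$. Each nodal basis function $\varphi$ of each $V_{h_k}$ gives a subspace $\mathrm{span}\{\tT\Pi_h\varphi\}$ of $\tV_h$. Let $\BML\tA$ be the sum of the $a$-orthogonal projections onto these subspaces.

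\begin{theorem}\label{thm:ML}
For the data of Section~\ref{sec:Example} and all sufficiently large $\ell$,
\[
 \kappa(\BML\tA)\gs h^{-2/5}/|\log h|.
\]
\end{theorem}
\begin{proof}
Take any decomposition of $z_h$ into members of the subspaces. Let $w_k$ be the sum of its components on level $k$, let $\mathcal E_k$ be the sum of their squared $H^2$ seminorms, and let $\mathcal E=\sum_k\mathcal E_k$. On level $k$ the supports have diameter $O(h_k)$ and bounded overlap, so $h_k^{-4}\|w_k\|^2+|w_k|_2^2\ls\mathcal E_k$. Choose $m$ such that $H=h_m\approx h^{1/2}$, and put $v_0=\sum_{k\le m}w_k$ and $y=\sum_{k>m}w_k$. Then
\[
 |v_0|_2^2\ls\ell\,\mathcal E,\qquad\|y\|^2\ls H^4\mathcal E.
\]

The grids of the levels $k\le m$ have $O(H^{-1})$ lines in total. The points of $\Gamma$ within $c_1H$ of these lines thus have measure $O(c_1)$. For a small fixed $c_1$ we can therefore find $\approx H^{-1}$ disjoint discs $Q_i\subset\{|x|\le\frac16\}$ of radius $c_1H$ that are centered on $\Gamma$ and meet none of the lines. By Remark~\ref{rem:Regular} we may assume that they are $\eps$-regular.

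At the inactive nodes of $Q_i$ the function $v_0$ agrees with a polynomial $P$ of degree at most $10$, and $\eta-P=y+O(h)$ there. By \eqref{eq:Isolated} and the equivalence of norms for polynomials,
\[
 \|\nabla(\eta-P)\|_{L_\infty(Q_i)}^2\ls H^{-4}h^2\sum_{p\in\cN_h\cap Q_i}y(p)^2+\frac{h^2}{H^2}.
\]
We combine this with $|\nabla\eta|=1$ and Lemma~\ref{lem:Rigid}, and sum over $i$. The result is
\[
 H^{-1}\ls h^{2/5}H^{-1}|v_0|_2^2+H^{-4}\|y\|^2,
\]
and hence $1\ls(h^{2/5}\ell+H)\mathcal E$. The theorem follows from the analog of \eqref{eq:Lions} and $\lambda_{\max}\ge1$.
\end{proof}

\section{Contact Along a Curve}\label{sec:Curve}
We now leave the example and consider any data in \eqref{eq:OP} with the following properties.
\begin{itemize}
\item[(a)] The coincidence set is a smooth simple closed curve $\Gamma$, and $u-\psi\gs\mathrm{dist}(\cdot,\Gamma)^2$ on $\O$.
\item[(b)] The support of the contact force $\lambda$ is all of $\Gamma$.
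\item[(c)] No nonzero polynomial of degree at most $10$ vanishes on an arc of $\Gamma$.
\end{itemize}
Such data exist for every smooth simple closed curve in $|x|<0.4$ that satisfies (c). It suffices to use $u=\zeta(\psi+g)$ as in \eqref{eq:Data}, with $g$ smooth and positive off $\Gamma$ and $g=\mathrm{dist}(\cdot,\Gamma)^2+\mathrm{dist}(\cdot,\Gamma)^3$ near $\Gamma$.

In this setting we obtain a substitute for $z_h$ by differentiating the discrete solution with respect to the load.

\begin{theorem}\label{thm:Curve}
Assume {\rm(a)--(c)}. For each $f_1$ in an open dense subset of $L_2(\O)$ there is a constant $c>0$ with the following property. Let $H$ be fixed, $0<t_1\le t_0(H)$, $h\le h_0(H,t_1)$ and $h\le\delta\le H$. Then the active set for the load $f+tf_1$ gives
\[
 \kappa(\BTL\tA)\ge cH^{-1}
\]
for all $t$ in a subset of $(0,t_1)$ of measure at least $ct_1$.
\end{theorem}
\begin{proof}
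\emph{Step 1.} Let $X=H_0^2(\O\setminus\Gamma)$ and $Z=\{z\in C_c^\infty(\O):z=0\text{ on }\Gamma\}$. Let $w^*$ minimize $F(w)=\frac12a(w,w)-(f_1,w)$ over $X$. The $f_1$ for which
\begin{equation}\label{eq:Exceptional}
 a(w^*,z)=(f_1,z)\qquad\forall\,z\in Z
\end{equation}
form a closed subspace of $L_2(\O)$. It is a proper subspace: for $f_1=\Delta^2z_0$ with $z_0\in Z\setminus X$, \eqref{eq:Exceptional} would make $w^*-z_0$ $a$-orthogonal to $X+Z$, and hence zero. We take $f_1$ outside this subspace.

Let $u_t$ be the solution for the load $f+tf_1$. Then $w_t=(u_t-u)/t$ minimizes $F(w)+t^{-1}\lambda(w)$ subject to $u+tw\in K$. Since $w_t\ge0$ on $\Gamma$, comparison with $w=0$ shows that $|w_t|_2\ls1$ and $0\le\lambda(w_t)\ls t$. We claim that
\begin{equation}\label{eq:Moves}
 \liminf_{t\downarrow0}\|\nabla w_t\|_{L_2(\Gamma)}>0.
\end{equation}
Otherwise, along a sequence $t\downarrow0$, the $w_t$ converge weakly to some $w$ with $\nabla w=0$ on $\Gamma$. By (b), $w=0$ on $\Gamma$ as well. So $w\in X$, and $\liminf F(w_t)\ge F(w^*)$ along the sequence.

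Let $w'\in C_c^\infty(\O\setminus\Gamma)$, $z\in Z$ and $\alpha\in\R$, and let $\zeta\in C_c^\infty(\O)$ equal $1$ near $\Gamma$. We have (a) and $|z|\le\|\nabla z\|_{L_\infty}\mathrm{dist}(\cdot,\Gamma)$. Hence there is a constant $C_z$, independent of $w'$ and $\alpha$, such that $w'+\alpha z+C_z\alpha^2t\zeta$ is admissible for small $t$. (The quadratic correction is the envelope effect of \cite{Kawasaki}.) Letting $t\downarrow0$ and then $w'\to w^*$, we find
\[
 F(w^*)\le F(w^*+\alpha z)+C_z\alpha^2\lambda(\zeta)\qquad\forall\,\alpha\in\R.
\]
This implies \eqref{eq:Exceptional}, a contradiction.

\emph{Step 2.} The discrete solution $u_{h,t}$ is Lipschitz in $t$, and its derivative satisfies $|\dot u_{h,t}|_2\ls1$ for almost every $t$. At an active node $p$ the function $t\mapsto u_{h,t}(p)$ attains its minimum. So $\dot u_{h,t}$ belongs to the space $\tV_h$ for the load $f+tf_1$.

By \eqref{eq:Conv}, the mean of $\dot u_{h,t}$ over $(0,t_1)$ tends to $w_{t_1}$ in $\ES$ as $h\to0$. By \eqref{eq:Moves} and the trace theorem there is thus a constant $c_0>0$ such that, for small $t_1$ and $h\le h_0(t_1)$,
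\begin{equation}\label{eq:Slope}
 \|\nabla\dot u_{h,t}\|_{L_2(\Gamma)}\ge c_0
\end{equation}
on a subset of $(0,t_1)$ of measure at least $c_0t_1$.

\emph{Step 3.} Fix $H$. Consider any sequence with $t\to0$ and $h\to0$, and functions $v_0=\tT\Pi_hv_H\in\tV_0$ that are bounded in $\ES$. We claim that $\|\nabla v_0\|_{L_2(\Gamma)}\to0$.

We have $u_{h,t}\to u$ in $\ES$, so by (a) the active nodes accumulate only on $\Gamma$. Also $\lambda_h(\Pi_h\phi)\to\lambda(\phi)$ for $\phi\in C_c^\infty(\O)$, so by (b) every point of $\Gamma$ is a limit of active nodes. Let $\bar v$ be the weak, and hence uniform, limit of a subsequence of the $v_0$. Then $\bar v=0$ on $\Gamma$. Since $v_H=v_0$ at the nodes away from $\Gamma$, the $v_H$ are bounded in the finite dimensional space $V_H$, and $\bar v\in V_H$. By (c), $\bar v$ vanishes on every coarse cell that contains an arc of $\Gamma$. These arcs are dense in $\Gamma$, so $\nabla\bar v=0$ on $\Gamma$. The claim follows from the compactness of the trace.

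On the other hand, the trace and Poincar\'e inequalities give
\[
 \Big\|\nabla\sum_{j=1}^Jv_j\Big\|_{L_2(\Gamma)}^2\le C_2H\sum_{j=1}^J|v_j|_2^2\qquad(v_j\in\tV_j),
\]
with $C_2$ independent of $H$. Let $t$ and $h$ be small, depending on $H$, and let \eqref{eq:Slope} hold. Suppose that a decomposition of $\dot u_{h,t}$ had $\sum_{j=0}^J|v_j|_2^2\le c_0^2/(4C_2H)$. The claim would give $\|\nabla v_0\|_{L_2(\Gamma)}<c_0/2$, and the last estimate would then contradict \eqref{eq:Slope}. The theorem now follows from \eqref{eq:Lions}.
\end{proof}

\section{Concluding Remarks}\label{sec:Conclusions}
For the example of Section~\ref{sec:Example} the discrete obstacle problem creates a length scale of its own, the typical spacing $h^{4/5}$ of the active nodes. When the coarse mesh is too coarse to resolve this scale, the truncated coarse space misses the rotation of the plate about the contact segment. This limits how far \eqref{eq:BDS} can be improved, even for fixed data.

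Several questions remain open. We have not determined the order of the condition number for $H<C_*h^{4/5}$, or the size of the active set for other slopes and for curves. In Theorem~\ref{thm:Curve} the set of loads may depend on $h$, and the threshold $h_0$ is not explicit. Our results concern the active set of the discrete solution. They do not cover the intermediate iterates of the active set algorithm, or coincidence sets with interior points.

\end{document}
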